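\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\KL}{\mathrm{KL}}

\title{On Likelihood Criteria for\\the Distinguishability Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a generative model is misspecified, generative adversarial networks (GANs)
and maximum likelihood estimation (MLE) pursue different goals. One makes samples
hard to distinguish from data, and the other makes the data probable. Goodfellow
showed that a GAN generator does not follow the likelihood gradient, and asked
what adversarial learning trades away. We study the opposite direction, and show
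that likelihood can do the work of the adversary once polynomially many copies of
the generator may be combined. For arbitrary data, with polynomially many samples
and up to a small additive error:
(i) Penalized MLE over mixtures matches the likelihood of the best generator and
is within a factor of 2 of the best generator in Jensen--Shannon divergence. No
estimator can guarantee a factor below 2, and none that returns a single
generator can guarantee a factor below 3.
(ii) If the components may reject samples, one likelihood criterion attains the
exact minimax error for all bounded $f$-divergences simultaneously.
(iii) For generators with tractable densities, the same fitted model reduces the
GAN game to two ordinary optimization problems, provided that the benchmark
generator faces polynomially larger discriminators. Without this proviso, no
polynomial number of such problems suffices unless the polynomial hierarchy
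collapses.
\end{abstract}

\section{Introduction}

A generative model is estimated by using a family of generators $q_\theta$ to
approximate a data distribution $p$. The family rarely contains $p$, so the
outcome depends on the criterion. Maximum likelihood estimation (MLE) minimizes
$\KL(p\|q_\theta)$. A generative adversarial network (GAN) \citep{gan} minimizes
the maximum, over a class of discriminators $D$, of
\[
V(D,q)=\E_{x\sim p}\log D(x)+\E_{x\sim q}\log(1-D(x)).
\]
If $D$ is unrestricted, this maximum is $2\,\JS(p,q)-2\log2$, where $\JS$ is the
Jensen--Shannon divergence.

\citet{goodfellow} calls this the \emph{distinguishability game}. He compared it
with noise-contrastive estimation (NCE) \citep{nce}, which maximizes $V$ over
discriminators $m/(m+q)$ built from a model $m$ of the data. NCE follows the
likelihood gradient when $q$ is a frozen copy of $m$, but the GAN generator does
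not. He raised two further issues. The first is what tradeoff separates
adversarial learning from MLE. The second is that the generator descends a
\emph{lower} bound on its objective, so training need not converge. Both issues
are real. The two criteria can select very different generators \citep{theis},
and gradient training can cycle \citep{mescheder}. Attempts to replace the game
by a minimization have used linear or locally linearized discriminators
\citep{dualing}, or an objective whose evaluation requires optimization
\citep{grnarova}.

The standard estimators that compete with the best generator in a bounded
divergence are built from tests between pairs of candidates. In total variation,
the minimax estimator of \citet{yatracos} is within a factor of 3 of the best
generator. \citet{bkm} obtained the factor 2 by leaving the family, which is
optimal \citep{chan}, and \citet{bbekm} did so with nearly optimal sample size.
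The running time of that algorithm grows with the size of the domain, and
mixtures of $M$ generators cannot beat the factor $3-2/M$ \citep{aamand}. In
Hellinger distance, $\rho$-estimators achieve a large constant factor, and on
convex models they include the MLE \citep{baraud}. We know of no published
determination of the optimal factor for the Hellinger or Jensen--Shannon
divergence.

In this paper we ask how much of the game can be recovered from likelihood alone.
We show
\begin{itemize}
\item Penalized MLE over mixtures of generators achieves the factor 2 in
Jensen--Shannon divergence, at no cost in likelihood.
\item A self-contrastive extension of the mixture attains the minimax error for
every bounded $f$-divergence at once. If the best generator has error $\eta$ in
total variation or squared Hellinger distance, the minimax error is exactly
$2\eta-\eta^2$.
\item The fitted model gives an explicit \emph{upper} bound on the GAN objective
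of every generator, so the generator can then be chosen without an adversary.
\end{itemize}

Several ingredients come from earlier work. The optimality condition for
mixtures is classical \citep{lindsay,libarron}. Learned rejection of samples was
used by \citet{azadi} and \citet{bauer}. Lemma~\ref{lem:cal} is a relative of the
regularity lemma of \citet{ttv} and of multicalibration \citep{hkrr,grsw}.
\citet{blasiok} obtain multicalibration by minimizing a loss over large networks,
\citet{omni} use it to serve many losses at once, and \citet{mpv} use it to relate
computational and statistical distance for a fixed pair of distributions. Here
one model must serve exponentially many generators, and must remain easy to
sample even when part of the data is out of reach of all of them.

Throughout, distributions have densities with respect to a common measure. The
parameter set $\Theta$ is finite, of size $M\ge2$, so $\log M$ is proportional to
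the number of parameter bits. We fix a \emph{noise} density $q_0>0$ and $B\ge1$
such that $q_\theta\le e^Bq_0$ for all $\theta\in\Theta$. On $\{0,1\}^d$, uniform
noise and $B=d$ work for every family. On any space, the average of strictly
positive generators works with $B=1+\log M$. Nothing else is assumed about $p$. We
write $P_n$ for the empirical measure of $n$ independent samples from $p$, and
$g(E)=\int_Eg$. Accuracy is controlled by an integer $N\ge10$, with
\[
\tau=1/N,\qquad\lambda=\tau^2 .
\]

An \emph{overlap} is a continuous concave function
$\phi:[0,\infty)^2\to[0,\infty)$ that is homogeneous of degree one, vanishes on
both axes, and has $\phi(1,1)=1$. For nonnegative integrable $a,b$, put
\[
A(a,b)=\int\phi(a,b),\qquad \Delta(p,q)=1-A(p,q),\qquad u(t)=\phi(1,t).
\]
The distances $\Delta$ are the bounded $f$-divergences, scaled to have maximum
one. Total variation has $u(t)=\min(t,1)$, and squared Hellinger distance has
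$u(t)=\sqrt t$. The distance $\JS/\log2$ has $u=\ell/(2\log2)$, where
\begin{equation}\label{eq:ell}
\ell(t)=\log(1+t)+t\log(1+1/t)=\inf_{0<D<1}\,[-\log D-t\log(1-D)].
\end{equation}
In this case $\ell'(t)=\log(1+1/t)$, $u(t)=tu(1/t)$, and $u(t)\le\sqrt t$. The last
inequality says that the binary entropy of $\pi$, in bits, is at most
$2\sqrt{\pi(1-\pi)}$ \citep{lin}.

Every overlap is nondecreasing and subadditive in each argument. Together with
Jensen's inequality, this gives
\begin{equation}\label{eq:basic}
\int_E\phi(a,b)\le\phi(a(E),b(E)),\qquad
A(a,b)\le A(a,b')+\phi\Big(\int a,\int(b-b')_+\Big),
\end{equation}
and the corresponding bound for a change in the first argument.

\section{Maximum likelihood over mixtures}

MLE over single generators can be very poor in Jensen--Shannon divergence,
because a few outliers can outweigh the rest of the data. Here we show that
mixtures remove this defect. A \emph{mixture of size $K$} is a density
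\[
m=w_0q_0+\sum_{i=1}^Kw_iq_{\theta_i}
\]
whose weights are nonnegative, sum to one, and satisfy $w_0\ge\lambda$. Sampling
from it requires only samplers for the components, so a mixture of generator
networks is again a generator network.

\begin{theorem}\label{thm:mix}
Let $m$ maximize $P_n\log m-\lambda K$ over mixtures, to within $\lambda$. If $n$
exceeds a fixed polynomial in $B$, $N$, $\log M$ and $\log(1/\delta)$, then with
probability at least $1-\delta$,
\[
\JS(p,m)\le2\min_\theta\JS(p,q_\theta)+4\tau^{1/4},
\qquad
\KL(p\|m)\le\min_\theta\KL(p\|q_\theta)+3\tau .
\]
The first bound also holds for squared Hellinger distance.
\end{theorem}

The factor 2 comes from a pointwise inequality.

\begin{lemma}\label{lem:point}
For the Jensen--Shannon and Hellinger overlaps, and all $s\ge0$ and $w>0$,
\[
u(s)\le\frac{u(w)}2+\frac s4+\frac{s}{4w}.
\]
\end{lemma}

\begin{proof}
For Hellinger this is the weighted arithmetic--geometric mean inequality. For
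Jensen--Shannon, put $v=1/w$ and $z=2^{(1+v)/2}-1$. Taking $D=z/(1+z)$ in
Eq.~\ref{eq:ell} gives
\[
\ell(s)\le\log(1+1/z)+\tfrac12s(1+v)\log2 .
\]
It therefore suffices to show that $F(w)=\ell(w)/2-\log(1+1/z)$ is nonnegative.
We have $F(1)=0$ and
\[
F'(w)=\frac{\log2}{2z}\left[z\log_2(1+v)-v^2\right].
\]
The function $z$ is convex in $v$ and equals $v$ at $1$ and $3$. The function
$\log_2(1+v)$ is concave and equals $v$ at $0$ and $1$. Hence both are at least $v$
on $(0,1]$ and at most $v$ on $[1,3]$. So $F'\ge0$ on $[1,\infty)$ and $F'\le0$ on
$[1/3,1]$, which proves the claim for $w\ge1/3$. For $w<1/3$ we have $z\ge v$, and
\[
\log(1+1/z)\le w\le\tfrac w2\left(\tfrac34+\log4\right)\le\ell(w)/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
The noise is a mixture of size zero and $m\le e^Bq_0$, so $m$ has size
$K\le BN^2+1$. Let $k=\lfloor BN^2\rfloor+2$. Consider the sets on which a real
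linear combination of $q_0$ and $k$ generators is positive. For a fixed choice of
generators these sets have VC dimension at most $k+1$. By the
Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{dgl}, $P_n$ and $p$ differ by
at most $\gamma$ on all of them, except with probability
\[
8M^k(n+1)^{k+1}e^{-n\gamma^2/32}.
\]
Take $\gamma=\tau/(B+2\log N)$. This probability is at most $\delta$ once $n$
exceeds a constant times $\gamma^{-2}[k\log(Mk/\gamma)+\log(1/\delta)]$. We work on
the complementary event.

Fix a generator $q=q_\theta$ and let $m_\theta=\lambda q_0+(1-\lambda)q$. The density
$m'=(1-\tau)m+\tau m_\theta$ is a mixture of size $K+1$, so
$P_n\log(m'/m)\le2\lambda$. Since $m'\ge(1-\tau)(m+\tau q)$,
\[
P_n\log(1+\tau q/m)\le\tau+3\tau^2 .
\]
Let $Y=\min(q/m,\sqrt N)$. From $\log(1+\tau Y)\ge\tau Y(1-\sqrt\tau/2)$ we obtain
$P_nY\le1+2\sqrt\tau$. Also $Y=\int_0^{\sqrt N}\mathbf 1\{q>tm\}\,dt$, and each set in
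this integral is one of those considered above. Hence
\[
\E_pY\le1+3\sqrt\tau\le2 .
\]
In particular $E=\{q>\sqrt N\,m\}$ has $p(E)\le2\sqrt\tau$, so
$\int_E\phi(p,q)\le\sqrt{p(E)}\le\sqrt2\,\tau^{1/4}$. Outside $E$,
Lemma~\ref{lem:point} with $s=q/p$ and $w=m/p$ gives
\[
\phi(p,q)\le\tfrac12\phi(p,m)+\tfrac14q+\tfrac14pY,
\]
which also holds where $p=0$. Integrating and rearranging, we find
\[
\Delta(p,m)\le2\Delta(p,q)+\tfrac32\sqrt\tau+2\sqrt2\,\tau^{1/4}
\le2\Delta(p,q)+4\tau^{1/4}.
\]

Finally, $\log(m/q_0)$ and $\log(m_\theta/q_0)$ take values in $[-2\log N,B]$, and
their superlevel sets are among the same sets. The empirical mean of each is
therefore within $\tau$ of its expectation. Since
$P_n\log m\ge P_n\log m_\theta-2\lambda$, we conclude that
\[
\KL(p\|m)\le\KL(p\|m_\theta)+2\lambda+2\tau\le\KL(p\|q)+3\tau.\qedhere
\]
\end{proof}

\section{Self-contrastive filtering}

Mixtures are not enough for total variation, so we now let the components reject
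samples. The model is built in layers. As in self-contrastive estimation
\citep{goodfellow}, each layer compares the data with a frozen copy of the model
so far.

Fix a finite class $\cD$ of discriminators with values in $[0,1]$, containing the
constant $1/2$. The class $\{1/2\}$ suffices until Section~\ref{sec:game}. Given a
positive function $g$, a generator $q_\theta$ and $D\in\cD$, assign to each point
the \emph{label} $(j,k)$, where
\[
j=\min\{\lfloor Ng/q_\theta\rfloor,N^2\},\qquad k=\min\{\lfloor ND\rfloor,N-1\},
\]
and $j=N^2$ if $q_\theta=0$. A \emph{cell} of $(g,\theta,D)$ is the set of points
with a given label. There are $J=N(N^2+1)$ labels.

A \emph{layer} consists of $\theta$, $D$, and two tables indexed by labels, $s$ with
entries in $\{0,\tau,\dots,1\}$ and $h$ with entries in $\{0,\tau,\dots,N\}$. It
replaces $g$ by
\begin{equation}\label{eq:layer}
g'=s(j,k)\,g+h(j,k)\,q_\theta+\lambda q_0 .
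\end{equation}
A \emph{filtered mixture of depth $K$} is the result of applying $K$ layers to
$q_0$. It defines the density $m=g/Z$, where $Z=\int g\ge\lambda$.

Suppose that the generators and the noise can be sampled and their densities
evaluated. Unrolling Eq.~\ref{eq:layer} gives
$g=H_0q_0+\sum_{i=1}^KH_iq_{\theta_i}$, with computable functions
$0\le H_i\le N+K$. To sample from $m$, we choose a component $i$ uniformly, draw
$x$ from it, and accept with probability $H_i(x)/(N+K)$. Each attempt succeeds
with probability at least $\lambda/[(K+1)(N+K)]$. The same draws estimate $Z$ and
the mass of each cell.

The criterion to be maximized is $L_n(g)-\lambda K$, where
\[
L_n(g)=P_n\log g-Z=P_n\log m-(Z-\log Z).
\]
This is the log likelihood of $m$, penalized for depth and for the deviation of
$Z$ from one. We only need a local optimum. Call $g$ \emph{fitted} if
\begin{equation}\label{eq:fitted}
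L_n(g)-\lambda K\ge L_n(q_0)-\lambda
\quad\text{and no additional layer raises $L_n$ by more than $2\lambda$.}
\end{equation}
Any $g$ within $\lambda$ of the maximum of the criterion is fitted.

The first condition in Eq.~\ref{eq:fitted} bounds the depth. Since
$g\le(1+2NK)e^Bq_0$, the number $y=\lambda K$ satisfies
\[
y\le B+2+\log(1+2N^3y)\le B+2+\log(4N^3)+y/2 .
\]
Thus $K\le K_0=2N^2(B+2+\log(4N^3))$.

It follows that greedy ascent finds a fitted model. Starting from $q_0$, estimate
the gains of all layers to within $\lambda/4$, and append the best layer whenever
its estimated gain exceeds $3\lambda/2$. This stops after at most $K_0$ steps. For
each $(\theta,D)$, the estimates require only the masses of the cells under $g$ and
$q_\theta$, and the tables can be optimized one cell at a time. With failure
probability $\delta$, the total cost in draws, density evaluations and arithmetic
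is $M|\cD|$ times a polynomial in $n$, $B$, $N$ and $\log(M|\cD|/\delta)$.

The next lemma says that a fitted model puts little excess mass on the cells, and
covers as much of the data as any generator can cover after reweighting its
cells by factors of at most $N$. Let $S=M|\cD|[(N+1)(N^2+1)]^J$ be the number of
possible layers, and assume from now on that
\begin{equation}\label{eq:n}
n\ge2N^2\left[(K_0+2)\log S+\log(2/\delta)\right].
\end{equation}
For fixed $N$ and $\delta$, this is of order $B\log(M|\cD|)$.

\begin{lemma}\label{lem:cal}
With probability at least $1-\delta$, the following holds for every fitted $g$,
every generator $q=q_\theta$ and every $D\in\cD$. On each cell $C$ of
$(g,\theta,D)$, let $r=\min\{p(C)/q(C),N\}$, with $r=0$ if $q(C)=0$. Then
\[
\sum_C\big(g(C)-p(C)\big)_+\le5\tau,
\qquad
\int(rq-g)_+\le5\tau .
\]
\end{lemma}

\begin{proof}
At most $S^{K_0+2}$ sets arise as unions of cells for models of depth at most
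$K_0$. By Hoeffding's inequality and Eq.~\ref{eq:n}, with probability at least
$1-\delta$ the measures $P_n$ and $p$ differ by at most $\tau/2$ on all of them.
Write $a_C=P_n(C)$. Then $\sum_C(a_C-p(C))_+$ and $\sum_C(p(C)-a_C)_+$ are at most
$\tau/2$.

The last term of Eq.~\ref{eq:layer} adds mass $\lambda$ and can only increase the
logarithm. Hence a fitted $g$ satisfies, for all tables $s$ and $h$,
\begin{equation}\label{eq:gain}
P_n\log\frac{sg+hq}{g}-\int(sg+hq-g)\le3\lambda .
\end{equation}
We use this once to remove mass and once to add it.

First take $h=0$. If $g(C)>a_C$, let $s_C$ be $a_C/g(C)$ rounded up to a multiple of
$\tau$. Otherwise let $s_C=1$. With the convention $0\log0=0$, the cell contributes
\[
a_C\log s_C+(1-s_C)g(C)\ge g(C)(s_C\log s_C+1-s_C)\ge\tfrac12g(C)(1-s_C)^2
\]
to Eq.~\ref{eq:gain}. By Cauchy--Schwarz, $\sum_Cg(C)(1-s_C)\le\tau\sqrt{6Z}$. Thus
\[
Z-1\le\sum_C(g(C)-a_C)_+\le\tau\big(\sqrt{6Z}+Z\big).
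\]
Because $\tau\le1/10$, this forces $Z\le3/2$, so the right side is at most
$9\tau/2$. Replacing $a_C$ by $p(C)$ costs $\tau/2$, which proves the first bound.

Now take $s=1$. Cells with $j=N^2$ have $g\ge Nq\ge rq$. These cells and those with
$q(C)=0$ contribute nothing to the second bound, and we set $h=0$ on them. On any
other cell,
\[
(y_C-\tau)q\le g<y_Cq,\qquad\text{where }y_C=(j+1)\tau .
\]
Let $c_C$ be $\min\{a_C/q(C),N\}$ rounded down to a multiple of $\tau$, and set
$h_C=(c_C-y_C)_+$. If $h_C>0$, the cell contributes at least
\[
a_C\log\frac{c_C}{y_C}-h_Cq(C)
\ge q(C)\Big(c_C\log\frac{c_C}{y_C}-c_C+y_C\Big)
\ge\frac{q(C)h_C^2}{2c_C}.
\]
Since $\sum_Cq(C)c_C\le1$, Cauchy--Schwarz gives $\sum_Cq(C)h_C\le\sqrt6\,\tau$. On
each of these cells,
\[
rq-g\le\left[\frac{(p(C)-a_C)_+}{q(C)}+h_C+2\tau\right]q .
\]
Integrating gives $\int(rq-g)_+\le(1/2+\sqrt6+2)\tau\le5\tau$.
\end{proof}

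We can now bound every distance at once. Call a pair $(T,W)$ of nonnegative random
variables \emph{admissible} if $\E T\le1$ and $\E[W\mid T]\le1$. For $\alpha\le1$,
define
\[
R(\alpha)=\inf\{\E u(W):(T,W)\text{ admissible},\ \E u(TW)\ge\alpha\}.
\]
Here $T$ will be the ratio of a generator's mass to the data's mass on a cell,
which samples reveal. The variable $W$ will be the remaining ratio inside the
cell, which they do not. Mixtures of admissible pairs are admissible, so $R$ is
convex and nondecreasing, and hence continuous for $\alpha<1$. Put
$\omega=\max\{\phi(1,5\tau),\phi(5\tau,1)\}$, which tends to zero with $\tau$.

\begin{theorem}\label{thm:all}
On the event of Lemma~\ref{lem:cal}, for every fitted $g$ and every overlap, the
density $m=g/Z$ satisfies
\[
A(p,m)\ge R\Big(\max_\theta A(p,q_\theta)-\omega\Big)-2\omega .
\]
For total variation and Hellinger, $R(\alpha)=\alpha^2$ on $[0,1]$. For
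Jensen--Shannon, $R(\alpha)\ge\alpha^2$ there. In all three cases, with
$\eta=\min_\theta\Delta(p,q_\theta)$,
\[
\Delta(p,m)\le2\eta-\eta^2+4\omega .
\]
\end{theorem}

\begin{proof}
Fix $q=q_\theta$ and use the cells of $(g,\theta,1/2)$. Call a cell \emph{heavy} if
$p(C)>Nq(C)$. The heavy cells have total $q$-mass at most $\tau$. Draw $x\sim p$ and
let $C$ be its cell. Set $T=W=0$ if $C$ is heavy, and otherwise set
\[
T=\frac{q(C)}{p(C)},\qquad W=\frac{p(C)\,q(x)}{q(C)\,p(x)} .
\]
Then $\E T\le1$ and $\E[W\mid C]\le1$, so the pair is admissible. Outside the heavy
cells $TW=q/p$, so Eq.~\ref{eq:basic} gives $\E u(TW)\ge A(p,q)-\omega$.

By Lemma~\ref{lem:cal}, $Z\le1+5\tau$, and hence $\int(rq-m)_+\le10\tau$. Using
Eq.~\ref{eq:basic} again,
\[
\E u(W)\le A(p,rq)\le A(p,m)+2\omega .
\]
This proves the first claim. The last claim follows from it and from
$R(\alpha)\ge\alpha^2$, so it remains to evaluate $R$.

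For total variation and Hellinger, condition on $T=t$ and write
$y=\E[u(tW)\mid T=t]$ and $z=\E[u(W)\mid T=t]$. We claim that $y^2\le tz$. For
Hellinger, $y=\sqrt t\,z$ and $z\le1$. For total variation, $y\le\min(1,tz)$ when
$t\ge1$, and $y\le\min(t,z)$ when $t\le1$. Cauchy--Schwarz now gives
$(\E u(TW))^2\le\E u(W)$. For equality with $\alpha>0$, take $(T,W)=(\alpha^{-2},1)$
with probability $\alpha^2$ for Hellinger, and $(\alpha^{-1},\alpha)$ with probability
$\alpha$ for total variation, and $(0,0)$ otherwise.

For Jensen--Shannon, fix $\kappa\ge1/2$ and $t\ge0$, and let
$G(w)=u(tw)-\kappa u(w)$. We show that
\begin{equation}\label{eq:kappa}
\E G(W)\le\frac t{4\kappa}\qquad\text{whenever }\E W\le1 .
\end{equation}
If $t<\kappa$, put $s=tw$. Then $G(w)\le u(s)-\kappa u(s/\kappa)$. The right side
vanishes at $s=0$, and its derivative is
\[
\frac1{2\log2}\log\frac{1+s}{\kappa+s}
\le\frac{(\log(1/\kappa))_+}{2\log2}\le\frac1{4\kappa},
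\]
because $\kappa\log(1/\kappa)\le\frac12\log2$ for $\kappa\ge1/2$. So
$G(w)\le tw/(4\kappa)$, as required.

If $t\ge\kappa$, then $G''(w)$ has the sign of $\kappa(1+tw)-t(1+w)$. This is affine
in $w$ and nonpositive at zero. Thus $G$ is concave on an initial interval and
convex on the rest, where either part may be empty. Since $G'(w)\to0$ as
$w\to\infty$, $G$ is nonincreasing on the convex part. The running maximum of $G$ is
therefore concave and nondecreasing. Using $u(w)\ge w$ on $[0,1]$, we get
\[
\E G(W)\le\max_{w\le1}G(w)\le\max_{w\ge0}\big(\sqrt{tw}-\kappa w\big)
=\frac t{4\kappa}.
\]

Applying Eq.~\ref{eq:kappa} conditionally on $T$ yields
$\E u(TW)\le\kappa\E u(W)+1/(4\kappa)$. The choice $\kappa=1/(2\alpha)$ gives
$R(\alpha)\ge\alpha^2$.
\end{proof}

\section{No estimator can do better}

We now show that these guarantees cannot be improved, by an adversary or by any
other means. The estimator may use unlimited computation, and its sample size may
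depend on the family in any way. The construction hides structure in the data at
a scale finer than the samples can resolve, as \citet{chan} and \citet{bkm} do for
total variation.

\begin{theorem}\label{thm:lower}
\emph{(a)} Fix an overlap, $\alpha\in(0,1]$ and $\varepsilon>0$. There is a finite
family of generators such that, for every $n$ and every estimator $\hat m$, some
$p$ has
\[
\max_\theta A(p,q_\theta)\ge\alpha-\varepsilon,
\qquad
\E A(p,\hat m)\le R(\alpha)+\varepsilon .
\]
\emph{(b)} For every $c<2$ there are a finite family and $\varepsilon>0$ such that,
for every $n$ and every estimator $\hat m$, some $p$ has
\[
\E\,\JS(p,\hat m)\ge c\min_\theta\JS(p,q_\theta)+\varepsilon .
\]
For estimators that return a member of the family, the same holds for every $c<3$.
\end{theorem}

\begin{proof}
Take an admissible pair that nearly attains $R(\alpha)$. We first simplify it in
four steps.
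\begin{enumerate}
\item Round $T$ and $W$ down to finitely many values.
\item Round the probability of each value of $T$ down to a multiple of $1/M$, for a
large $M$, and move the remaining probability to $(0,0)$. The pair is now given by
a uniform index $i\in\mathbb Z_M$, a value $t_i$ of $T$, and a law $\nu_i$ of $W$ with
mean at most one.
\item Replace $W$ by $(1-\xi)W+\xi$ for a small $\xi>0$, so that $W>0$.
\item Increase the $t_i$ until their average is one.
\end{enumerate}
By monotone convergence and continuity, these steps lower $\E u(TW)$ and raise
$\E u(W)$ by as little as we wish.

The sample space is $\mathbb Z_M\times[0,1)$ with the uniform probability measure.
The noise is $q_0=1$, and the generators are $q_\theta(i,y)=t_{i+\theta}$ for
$\theta\in\{1,\dots,M\}$. Let $\rho_i$ be a function on the circle $[0,1)$ that equals
$1/w$ on an arc of length $w\nu_i(\{w\})$, for each value $w$, and vanishes
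elsewhere. The arcs can be chosen disjoint because $\nu_i$ has mean at most one.
Then $\rho_i$ is a density, and
\begin{equation}\label{eq:rho}
\int_0^1\phi(\rho_i(y),t)\,dy=\E_{W\sim\nu_i}u(tW)\qquad\text{for all }t\ge0 .
\end{equation}

Divide each copy of $[0,1)$ into $L$ equal bins. Choose $\theta$ uniformly, and give
each bin an independent uniform offset $o_{i,b}\in[0,1)$. Let
\[
p(i,y)=\rho_{i+\theta}\big((Ly+o_{i,\lfloor Ly\rfloor})\bmod1\big).
\]
Every bin has $p$-mass $1/(ML)$. By Eq.~\ref{eq:rho}, $A(p,q_\theta)=\E u(TW)$ for
all offsets.

With probability at least $1-n^2/L$, the samples fall in distinct bins. For such a
sample, integrating out the offsets of the occupied bins leaves likelihood one.
Conditionally on the sample and on $\hat m$, therefore, $\theta$ and the other
offsets remain independent and uniform. For $x$ in an unoccupied bin,
Eq.~\ref{eq:rho} shows that $\phi(p(x),\hat m(x))$ has conditional expectation
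$F(\hat m(x))$, where $F(t)=\E u(tW)$. Since $F$ is nonnegative and concave, the
unoccupied bins contribute at most $\int F(\hat m)\le F(1)$. The occupied bins
contribute at most $\phi(n/L,1)$ by Eq.~\ref{eq:basic}. Averaged over the random
$p$,
\[
\E A(p,\hat m)\le\E u(W)+\phi(n/L,1)+n^2/L .
\]
Taking $L$ large proves (a).

For (b), let $\beta=1-1/M$. Use one index with $t_i=0$ and $W=\xi$, and $M-1$ indices
with $t_i=1/\beta$ and $W=1$. Then $A(p,q_\theta)=\beta u(1/\beta)=u(\beta)$, and
$\E u(W)\to\beta$ as $\xi\to0$.

If the estimator returns some $q_{\hat\theta}$, then $\hat\theta$ is independent of
$\theta$ when the bins are distinct. Its expected overlap on that event is
$\E u(T'W)$, where $T'$ is an independent copy of $T$. This tends to $\beta u(\beta)$
as $\xi\to0$. Since $u'(1)=1/2$, as $M\to\infty$ the three distances are
\[
1-u(\beta)\sim\frac1{2M},\qquad
1-\beta=\frac2{2M},\qquad
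1-\beta u(\beta)\sim\frac3{2M}.
\]
Choosing $M$ large, then $\xi$ small, and then $L$ large proves both claims.
\end{proof}

\section{Maximum likelihood can implement the distinguishability game}
\label{sec:game}

So far the estimate has been a combination of generators. A GAN asks for a single
generator that does well against a given class $\cD$. The difficulty is that a
discriminator trained against one generator gives only a lower bound on
$\max_{D\in\cD}V(D,q_\theta)$ once $\theta$ moves.

A fitted model removes this difficulty. Substitute $g$ for the data in $V$, and use
the NCE discriminator $g/(g+q_\theta)$. With the Jensen--Shannon overlap, the result
is
\[
U(\theta)=\int\Big[g\log\frac g{g+q_\theta}+q_\theta\log\frac{q_\theta}{g+q_\theta}\Big]
=-2\log2\;A(g,q_\theta)=-\E_{x\sim q_\theta}\,\ell\Big(\frac{g(x)}{q_\theta(x)}\Big).
\]
There is no inner optimization. The expectation also has bounded variance,
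because $u(t)^2\le t$ gives $\E_{q_\theta}u(g/q_\theta)^2\le Z\le3/2$.

Let $\cD^+$ consist of the discriminators that, for some $\theta$, are functions of
the index $j=\min\{\lfloor Ng/q_\theta\rfloor,N^2\}$ with values in
$\{1,\dots,N\}/(N+1)$. These are step functions of NCE discriminators. Each is
computed from $q_0$ and at most $K_0+1$ generators, $K_0$ members of $\cD$, and their
tables.

\begin{theorem}\label{thm:game}
Let $\varepsilon=4u(5\tau)\log2+2\tau=O(\tau\log(1/\tau))$. On the event of
Lemma~\ref{lem:cal}, every fitted $g$ satisfies, for all $\theta$ simultaneously,
\[
\max_{D\in\cD}V(D,q_\theta)-\varepsilon\;\le\;U(\theta)\;\le\;
\max_{D\in\cD^+}V(D,q_\theta)+\varepsilon .
\]
Consequently, if $\hat\theta$ minimizes $U$ to within $\varepsilon$, then
\[
\max_{D\in\cD}V(D,q_{\hat\theta})
\le\min_\theta\max_{D\in\cD^+}V(D,q_\theta)+3\varepsilon
\le2\min_\theta\JS(p,q_\theta)-2\log2+3\varepsilon .
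\]
\end{theorem}

\begin{proof}
Fix $q=q_\theta$ and $D\in\cD$. Let $\bar A=\sum_C\phi(p(C),q(C))$, summed over the
cells of $(g,\theta,D)$. By Eq.~\ref{eq:ell}, the supremum of $V(\cdot,q)$ over
discriminators that are constant on cells is $-2\log2\,\bar A$.

By Eq.~\ref{eq:basic} and the first bound of Lemma~\ref{lem:cal},
\[
A(g,q)\le\sum_C\phi(g(C),q(C))\le\bar A+\omega .
\]
On a cell that is not heavy, $\int_C\phi(rq,q)=\phi(p(C),q(C))$. The heavy cells
contribute at most $\phi(1,\tau)\le\omega$ to $\bar A$. The second bound of
Lemma~\ref{lem:cal} therefore gives
\[
A(g,q)\ge A(rq,q)-\omega\ge\bar A-2\omega .
\]
Since $\omega=u(5\tau)$, the number $U(\theta)$ is within $\varepsilon-2\tau$ of the
supremum over discriminators that are constant on cells.

Any discriminator $D'$ can be rounded to $\tilde D=(k+1)/(N+1)$, where
$k=\min\{\lfloor ND'\rfloor,N-1\}$. Then $\tilde D\ge D'/(1+\tau)$ and
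$1-\tilde D\ge(1-D')/(1+\tau)$, so rounding lowers $V$ by at most $2\tau$. Rounding
$D$ makes it constant on cells, which proves the left inequality. For the right
inequality, take $D=1/2$. The cells then depend only on $j$, so every
discriminator that is constant on cells rounds to a member of $\cD^+$. The last
display of the theorem follows by applying the left inequality at $\hat\theta$ and
the right inequality at each $\theta$.
\end{proof}

Call an optimization problem \emph{ordinary} if it asks for a string of polynomial
length that optimizes an objective to inverse polynomial accuracy, and the
objective can be estimated to any such accuracy in randomized polynomial time.
Suppose that the samplers, densities and discriminators are given by circuits, and
that $B$ and $N$ are polynomially bounded. Then maximizing $L_n(g)-\lambda K$ and
minimizing $U$ are both ordinary, and Theorem~\ref{thm:game} uses each once.

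The benchmark in Theorem~\ref{thm:game} faces $\cD^+$ rather than $\cD$. An
elementary reduction shows that some such change is necessary.

\begin{proposition}
Suppose that a randomized polynomial-time algorithm, allowed to call a solver for
ordinary problems, finds for every such instance, with probability at least $2/3$,
a $\hat\theta$ with
\[
\max_{D\in\cD}V(D,q_{\hat\theta})<\min_\theta\max_{D\in\cD}V(D,q_\theta)+\log2 .
\]
Then the polynomial hierarchy collapses.
\end{proposition}

\begin{proof}
Let $F(y,z)$ be a Boolean formula with $y,z\in\{0,1\}^d$. On $\{0,1\}^{1+d}$, let $p$
be the point mass at the origin and $q_y$ the point mass at $(1,y)$. Let $\cD$
consist of $1/2$ and the functions $D_z$, where $D_z(1,y)=0$ if $F(y,z)$ is false
and $D_z=1/2$ elsewhere. Then $\max_{D\in\cD}V(D,q_y)$ is $-2\log2$ if $F(y,z)$ holds
for all $z$, and is $-\log2$ otherwise. The output of the algorithm and one NP
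query therefore decide whether $\exists y\,\forall z\,F(y,z)$.

An NP oracle also solves ordinary problems. Amplify the estimate until, with high
probability, one random seed is accurate for all strings. Then fix the seed and
use binary search. Hence $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The
implication from $\mathrm{NP}\subseteq\mathrm{BPP}$ to
$\mathrm{PH}\subseteq\mathrm{BPP}$ relativizes \citep{zachos}, so
$\mathrm{PH}=\mathrm{BPP}^{\mathrm{NP}}$.
\end{proof}

\section{Discussion}

In the worst case, the conflict between likelihood and distinguishability comes
from using a single generator. Over mixtures, the likelihood criterion has the
optimal approximation factor for the GAN's own divergence. With rejection it is
minimax optimal for every bounded $f$-divergence, and it supplies an upper bound
that a single generator can descend. Thus the recovery that fails from GANs to
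maximum likelihood succeeds in the other direction, at a polynomial cost in model
size.

The results have limits. Our polynomials are large, and for total variation alone
the estimator of \citet{bbekm} needs far fewer samples. Theorem~\ref{thm:mix}
covers generators that can only be sampled, but their likelihood may be hard to
evaluate, and the filters and the bound $U$ need densities. The searches over
$\theta$ and $D$ may still be hard, and we make no claim that gradient descent
solves them. It remains open whether Theorem~\ref{thm:game} has an efficient
counterpart for generators without tractable densities.

\end{document}
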